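\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}[section]
\newcommand{\para}[1]{\emph{#1}\quad}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eps}{\varepsilon_0}
\newcommand{\Sh}{\mathsf{S}}
\allowdisplaybreaks

\begin{document}

\title{Sharp Mutual Information Bounds in the Shuffle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the single-message shuffle model, $n$ users apply an $\eps$-locally private randomizer to their inputs, and the messages are released as a randomly ordered list $\bZ$. Su, Cheng and Wang showed that $\bZ$ carries at most $2\eps$ nats about the position of a user's message. They also bounded the information about that user's input, given the other inputs, by $(e^{\eps}-1)/(2n)+O(n^{-3/2})$, and asked for a non-asymptotic bound that does not depend on the randomizer. We determine the worst case of both quantities.

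For every $n$ and $\eps$, the worst-case input leakage is $\frac{c(\eps)}{2n}\bigl(1+O(\frac{e^{\eps}-1}{n})\bigr)$, with explicit absolute constants. Here $c(\eps)=\frac14\sinh^2\eps$ for $\eps\le\log3$, and $c(\eps)=(e^{\eps}-1)^2/(1+\sqrt{e^{\eps}+1})^2$ for $\eps\ge\log 3$. A Poisson formula gives the same worst case up to a factor $1+o(1)$ uniformly over all $\eps>0$, including budgets that grow with $n$.

For the position leakage we find the exact maximum for every $n$. It is attained by binary randomized response and tends to $\eps\tanh(\eps/2)$ from below.
\end{abstract}

\section{Introduction}

In the shuffle model, the reports of $n$ users pass through a shuffler that hides who sent which report~\cite{Prochlo,Cheu19,Erlingsson19}. We study the single-message version. User $i$ holds an input $X_i$ and sends $Y_i=\R(X_i)$, where $\R$ satisfies $\eps$-local differential privacy (LDP). The observer sees $\bZ=(Y_{\sigma(i)})_{i=1}^n$ for a uniform permutation $\sigma$. Two things about user~1 are at stake: the input $X_1$, and the position $K=\sigma^{-1}(1)$ of the message.

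Write $\bX=(X_1,\dots,X_n)$ and $\bX_{-1}=(X_2,\dots,X_n)$. Su, Cheng and Wang~\cite[Theorems 11 and 14]{SCW} proved that, for every law of $\bX$,
\begin{equation}\label{eq:old}
I(K;\bZ\mid\bX)\le2\eps,\qquad I(X_1;\bZ\mid\bX_{-1})\le\frac{e^{\eps}-1}{2n}+O(n^{-3/2}).
\end{equation}
Their remainder depends on $\R$, so the second bound does not cover a randomizer whose alphabet grows with $n$. They list tight, non-asymptotic bounds as an open problem.

We study the best possible bounds,
\[
\mathsf L_n(\eps)=\sup I(X_1;\bZ\mid\bX_{-1}),\qquad \mathsf M_n(\eps)=\sup I(K;\bZ\mid\bX).
\]
The suprema range over all finite input and message alphabets, all $\eps$-LDP randomizers and all laws of $\bX$. Throughout, $n\ge2$, $\eps>0$, logarithms are natural, and
\[
\lambda=e^{\eps},\qquad \tau=\frac{\lambda-1}{n}.
\]
Our main result is that, for all $n$ and $\eps$,
\begin{equation}\label{eq:main}
\frac{c(\eps)}{2n}\cdot\frac1{(1+\tau)^2}\le\mathsf L_n(\eps)\le\frac{c(\eps)}{2n}\,(1+300\tau),
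\qquad
c(\eps)=\begin{cases}
\Bigl(\dfrac{\lambda-\lambda^{-1}}{4}\Bigr)^2,&\lambda\le3,\\[10pt]
\Bigl(\dfrac{\lambda-1}{1+\sqrt{\lambda+1}}\Bigr)^2,&\lambda\ge3.
\end{cases}
\end{equation}
The coefficient $c(\eps)$ is always smaller than the coefficient $e^{\eps}-1$ in~\eqref{eq:old}. The gain is a factor of about $5$ at $\eps=1$ and about $4/\eps$ for small $\eps$. Table~\ref{tab:summary} lists the results.

\begin{table}[t]
\centering
\caption{Earlier bounds and the results of this paper.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{lll}
\toprule
\textbf{Leakage}&\textbf{Earlier upper bound}&\textbf{Worst case}\\
\midrule
Input&$\frac{e^{\eps}-1}{2n}+O_{\R}(n^{-3/2})$ \cite{SCW}&$\frac{c(\eps)}{2n}(1+O(\tau))$ (Theorem~\ref{thm:input})\\
&&$(1+o(1))\,\Psi(n/c(\eps))$, uniformly in $\eps$ (Theorem~\ref{thm:uniform})\\
Position&$2\eps$ \cite{SCW}; $\eps$ follows from \cite{SCWreid}&$\log n-\E\log\bigl(1+A_1\sum_{i=2}^nA_i\bigr)\le\eps\tanh\frac{\eps}2$ (Theorem~\ref{thm:position})\\
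\bottomrule
\end{tabular}

\smallskip
\begin{flushleft}\footnotesize
Note: $\Psi(t)=\E\log\frac{N+1}{t}$ with $N\sim\mathrm{Poi}(t)$. The $A_i$ are independent, take values in $\{\lambda^{-1},\lambda\}$ and have mean one. The constant in $O(\tau)$ is absolute.
\end{flushleft}
\end{table}

Our contributions are the following.
\begin{enumerate}
\item We find the optimal coefficient of the input leakage, with an explicit remainder that depends only on $n$ and $\eps$. This answers the question of~\cite{SCW}. The extremal randomizers change form at $\eps=\log3$, and binary randomized response is never extremal.
\item We determine $\mathsf L_n(\eps)$ asymptotically for all budgets at once. This includes the range where $e^{\eps}$ is comparable to or larger than $n$, in which an expansion in $1/n$ is no longer accurate.
\item We compute $\mathsf M_n(\eps)$ exactly for every $n$ and $\eps$.
\end{enumerate}
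The sharp bounds on both leakages come from exchanging the message of user~1 with that of another user, which leaves the multiset of messages unchanged. The blanket reduction used in~\cite{SCW} cannot by itself reach $c(\eps)$.

Section~\ref{sec:background} fixes notation and reviews earlier work. Section~\ref{sec:only} carries out the exchange arguments for independent messages with different distributions. Section~\ref{sec:dp} proves the three main theorems. Section~\ref{sec:discussion} compares the method with the blanket reduction, and Section~\ref{sec:conclusion} states what remains open. The appendices prove the auxiliary estimates.

\section{Background}\label{sec:background}

\subsection{Local Differential Privacy}

Let $\R:\mathbb X\to\mathbb Y$ be a randomizer between finite sets, and put $\R_x(y)=\Pr[\R(x)=y]$. It is $\eps$-LDP if $\R_x(y)\le\lambda\R_{x'}(y)$ for all $x,x',y$. For a function $b:\mathbb Y\to(0,\infty)$, define the \emph{band}
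\[
\mathcal B=\{\text{distributions }P\text{ on }\mathbb Y:\ b\le P\le\lambda b\}.
\]
Given an $\eps$-LDP randomizer, we delete the messages that are never sent and take $b(y)=\min_x\R_x(y)$. Then $\mathcal B$ contains every $\R_x$ and every mixture of them. Any $P,P'\in\mathcal B$ satisfy $\lambda^{-1}\le P/P'\le\lambda$ and $|P-P'|\le(\lambda-1)b$.

We write $\Sh(P_1,\dots,P_m)$ for the law of the histogram of independent samples from $P_1,\dots,P_m$. The list $\bZ$ is a uniformly random arrangement of its histogram, so the two carry the same information about the inputs. We treat distributions and functions on $\mathbb Y$ as vectors, with $\langle u,v\rangle=\sum_yu(y)v(y)$.

\subsection{Mutual-Information-Based Privacy}

Conditional mutual information was proposed as a privacy measure by Cuff and Yu~\cite{CuffYu}, and~\cite{SCW} studied it for shuffling. The R\'enyi bounds of Girgis et al.~\cite{Girgis} and of Feldman, McMillan and Talwar~\cite{FMT} also control the input leakage, because it is at most the largest KL divergence between neighboring datasets. This gives non-asymptotic bounds of order $1/n$ for fixed $\eps$, but not the optimal coefficient. Takagi and Liew~\cite{TL} place the $(\varepsilon,\delta)$ profile asymptotically between two curves described by shuffle indices. Han and Niles-Weed~\cite{HNW} give alphabet-free total variation bounds between shuffled laws that differ in one component.

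The closest later work is that of Shvets. For a fixed binary-input randomizer, a uniform target bit and a composition bounded away from the two endpoints, \cite{ShvetsFixed} finds the exact $1/n$ coefficient of the input leakage. It does so by splitting the likelihood ratio into a linear statistic and an orthogonal residual. We use the same splitting and the same covariance matrix. The residual in~\cite{ShvetsFixed} is bounded by lattice expansions whose constants depend on the alphabet, the smallest probability and the composition, so a supremum over randomizers needs a different argument. In~\cite{ShvetsGrowing}, Shvets treats growing alphabets when all other users hold the same input, and derives the sharp pairwise bound $\chi^2(\R_x\Vert\R_{x'})\le(\lambda-1)^2/\lambda$. Poisson limits for shuffled binary inputs appear in~\cite{ShvetsPoisson}.

For the position, Su, Cheng and Wang~\cite{SCWreid} show that $K$ can be guessed with probability at most $\lambda/n$. Since conditional entropy is at least minus the logarithm of the best guessing probability, this already gives $\mathsf M_n(\eps)\le\eps$. We show that the true order for small $\eps$ is $\eps^2$.

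\subsection{Two Standard Tools}

\begin{fact}\label{fact:chord}
Let $U$ take values in $[a,a']$, and let $U^*$ take values in $\{a,a'\}$ with $\E U^*=\E U$. Then $\E\varphi(U)\le\E\varphi(U^*)$ for convex $\varphi$, and the reverse holds for concave $\varphi$.
\end{fact}

This holds because a convex function lies below its chord. The case $\varphi(u)=u^2$ is the Bhatia--Davis variance bound~\cite{BD}.

For the second tool, extend $b$ to a distribution $\bar Q$ on $\mathbb Y\cup\{\perp\}$ by $\bar Q(\perp)=1-\sum_yb(y)$. For a distribution $\nu$ on $\mathbb Y$, put $w_\nu=\nu/b$ and $w_\nu(\perp)=0$. Let $\mathsf B_\nu$ be the law of a shuffled list of one sample from $\nu$ and $m-1$ samples from $\bar Q$. Its density with respect to $\bar Q^{\otimes m}$ at $(\xi_1,\dots,\xi_m)$ is $\frac1m\sum_jw_\nu(\xi_j)$.

\begin{fact}[Blanket reduction~\cite{Balle,SCWdecomp}]\label{fact:blanket}
For $P_2,\dots,P_m\in\mathcal B$ there is a Markov kernel that maps $\mathsf B_\nu$ to $\Sh(\nu,P_2,\dots,P_m)$ for every $\nu$.
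\end{fact}

Indeed, user $i\ge2$ can sample from $P_i$ by drawing from $\bar Q$ and replacing $\perp$ with a sample from $(P_i-b)/\bar Q(\perp)$. Given the shuffled list, the users who drew $\perp$ form a uniform subset of $\{2,\dots,m\}$ of the observed size. The replacements can therefore be simulated without knowing $\nu$.

\section{Analysis of the Shuffle-Only Setting}\label{sec:only}

In this section the messages $Y_i\sim P_i$ are independent, and $P_1,\dots,P_n$ are arbitrary members of a band $\mathcal B$.

\subsection{The Posterior Probability of the True Position}

When the $P_i$ differ, the posterior of $K$ is a ratio of permanents. Its reciprocal at the true position nevertheless has a simple representation.

\begin{lemma}\label{lem:posterior}
Let
\[
\Lambda=\sum_{i=1}^n\frac{P_i(Y_1)\,P_1(Y_i)}{P_1(Y_1)\,P_i(Y_i)}.
\]
Then $\E[\Lambda\mid K=k,\bZ=\bz]=1/\Pr[K=k\mid\bZ=\bz]$ for all $k$ and $\bz$.
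\end{lemma}

\begin{proof}
For a permutation $\sigma_0$, put
\[
\omega(\sigma_0)=\Pr[\sigma=\sigma_0,\bZ=\bz]=\frac1{n!}\prod_jP_{\sigma_0(j)}(z_j).
\]
On this event the $i$th term of $\Lambda$ equals $\omega((1\,i)\circ\sigma_0)/\omega(\sigma_0)$, where $(1\,i)$ is the transposition and $(1\,1)$ is the identity. The map $(\sigma_0,i)\mapsto(1\,i)\circ\sigma_0$ is a bijection from $\{\sigma_0:\sigma_0(k)=1\}\times[n]$ onto the set of all permutations. Hence
\[
\E\bigl[\Lambda\,\mathbf 1\{K=k,\bZ=\bz\}\bigr]=\sum_{\sigma_0(k)=1}\sum_{i=1}^n\omega((1\,i)\circ\sigma_0)=\Pr[\bZ=\bz].
\]
Divide by $\Pr[K=k,\bZ=\bz]$.
\end{proof}

\subsection{Changing the Distribution of One User}

Let $C$ be the histogram of $Y_1,\dots,Y_n$. Its covariance matrix is
\[
\Sigma=\sum_{i=1}^n\Sigma_i,\qquad\Sigma_i=\mathrm{Diag}(P_i)-P_iP_i^\top,
\]
and the kernel of $\Sigma$ consists of the constant vectors. Call $\delta$ \emph{admissible} if it is a difference of two distributions and $|\delta|\le(\lambda-1)b$. With $\Sigma^+$ the pseudoinverse, define
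\[
J(\delta)=\delta^\top\Sigma^+\delta,\qquad f=\Sigma^+\delta,\qquad g_i=f-\langle P_i,f\rangle .
\]
Since $\delta$ sums to zero, $\Sigma f=\delta$. Therefore
\begin{equation}\label{eq:split}
\delta(y)=\sum_{i=1}^nP_i(y)g_i(y),\qquad \E g_i(Y_i)=0,\qquad J(\delta)=\sum_{j=1}^n\E g_j(Y_j)^2=\langle\delta,g_i\rangle\quad\text{for each }i.
\end{equation}

\begin{lemma}\label{lem:J}
For admissible $\delta$,
\[
J(\delta)\le\frac1{n^2}\sum_{i=1}^n\sum_y\frac{\delta(y)^2}{P_i(y)}\le2\tau,\qquad \max_{i,y}|g_i(y)|\le3\tau .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:split} and Cauchy--Schwarz,
\[
nJ(\delta)=\sum_i\langle\delta,g_i\rangle\le\Bigl(\sum_{i,y}\frac{\delta(y)^2}{P_i(y)}\Bigr)^{1/2}J(\delta)^{1/2}.
\]
Also $\sum_y\delta(y)^2/P_i(y)\le(\lambda-1)\|\delta\|_1\le2(\lambda-1)$. This proves the first claim.

Each $P_j-P_i$ is admissible, so $|\langle P_j-P_i,f\rangle|\le\sqrt{J(P_j-P_i)J(\delta)}\le2\tau$. Thus $|g_i-g_j|\le2\tau$. By~\eqref{eq:split}, a weighted average of $g_1(y),\dots,g_n(y)$ equals $\delta(y)/\sum_jP_j(y)$, which has absolute value at most $\tau$. The second claim follows.
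\end{proof}

We need two auxiliary estimates, both proved in Appendix~\ref{app:one}. The first is a rough $\chi^2$ bound that will enter only the error term. Put
\[
\kappa=8\tau+\tfrac12(\lambda-1)^2e^{-n/(16\lambda)} .
\]

\begin{lemma}\label{lem:rough}
If $m\ge n/2$ and $\mu,\nu,Q_2,\dots,Q_m\in\mathcal B$, then
\[
\chi^2\bigl(\Sh(\nu,Q_2,\dots,Q_m)\,\Vert\,\Sh(\mu,Q_2,\dots,Q_m)\bigr)\le\kappa .
\]
Moreover, $\kappa\le17\tau$ if $n\ge48\lambda\log\lambda$, and $\kappa\le44\tau$ if $\lambda\le4$.
\end{lemma}

The second concerns $\phi(h)=(1+h)\log(1+h)-h$. If $1+h$ is a likelihood ratio, the KL divergence is the mean of $\phi(h)$ under the reference law.

\begin{lemma}\label{lem:phi}
For $h\ge-1$ and real $T$, we have $0\le\phi(h)\le h^2$ and
\begin{gather}
\frac{h^2}2-\frac{h^3}6\le\phi(h)\le\frac{h^2}2-\frac{h^3}6+\frac{h^4}3,\label{eq:phi1}\\
\phi(h)\le\frac{h^2}2-\frac{T^3}6+\frac54T^4+\frac72(h-T)^2.\label{eq:phi2}
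\end{gather}
\end{lemma}

\begin{theorem}\label{thm:one}
Let $\nu$ be a distribution such that $\delta=\nu-P_1$ is admissible. Put $J=J(\delta)$ and
\[
D=\KL\bigl(\Sh(\nu,P_2,\dots,P_n)\,\Vert\,\Sh(P_1,P_2,\dots,P_n)\bigr).
\]
Then
\begin{equation}\label{eq:all-n}
\frac{J}{2(1+\tau)}\le D\le(1+2\kappa)J .
\end{equation}
If $n\ge48\lambda\log\lambda$, then also
\begin{equation}\label{eq:large-n}
D\le\frac J2\,(1+300\tau).
\end{equation}
\end{theorem}

The proof spreads the perturbation $\delta$ over all users, in the spirit of Stam's inequality for the Fisher information of a sum~\cite{Stam}.

\begin{proof}
All expectations are under $Y_i\sim P_i$. The likelihood ratio of the two histogram laws is $1+h$, where $h=\E[\delta(Y_1)/P_1(Y_1)\mid C]$. Let
\[
T=\sum_{i=1}^ng_i(Y_i)=\langle f,C-\E C\rangle,\qquad\rho=h-T .
\]
The statistic $T$ is a function of $C$. By~\eqref{eq:split}, $\E T^2=J$ and $\E[hT]=\langle\delta,g_1\rangle=J$. Hence
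\begin{equation}\label{eq:pyth}
\E h^2=J+\E\rho^2 .
\end{equation}

\para{Exchanging two messages.}
Let $F$ be a function of $C$ and let $i\ge2$. The function $\tilde F(y,y')=\E[F\mid Y_1=y,Y_i=y']$ is symmetric, so
\[
\E\Bigl[\frac{P_i(Y_1)}{P_1(Y_1)}g_i(Y_1)F\Bigr]
=\sum_{y,y'}P_i(y)P_i(y')g_i(y)\tilde F(y,y')
=\E\Bigl[\frac{P_i(Y_1)}{P_1(Y_1)}g_i(Y_i)F\Bigr].
\]
The two outer expressions also agree for $i=1$. Summing over $i$ and using $\delta=\sum_iP_ig_i$ gives
\[
h=\E\Bigl[\sum_{i=1}^n\frac{P_i(Y_1)}{P_1(Y_1)}g_i(Y_i)\Bigm|C\Bigr].
\]
With $u_i=P_i/P_1-1$, this says
\begin{equation}\label{eq:rho}
\rho=\E\Bigl[\sum_{i=2}^nu_i(Y_1)g_i(Y_i)\Bigm|C\Bigr].
\end{equation}

\para{Bounding the residual.}
Split $\{2,\dots,n\}$ into sets $G$ and $G'$ whose sizes differ by at most one. Split the sum in~\eqref{eq:rho} accordingly, so that $\rho=\rho_G+\rho_{G'}$. Let $C'$ be the histogram of the users in $\{1\}\cup G'$, of whom there are at least $n/2$.

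Put $h_i=\E[u_i(Y_1)\mid C']$. Then $\E h_i^2$ is the $\chi^2$ divergence produced in $C'$ by changing the distribution of user~1 from $P_1$ to $P_i$. By Lemma~\ref{lem:rough} it is at most $\kappa$. Since $C$ is a function of $C'$ and $(Y_i)_{i\in G}$, Jensen's inequality gives
\[
\E\rho_G^2\le\E\Bigl(\sum_{i\in G}h_i\,g_i(Y_i)\Bigr)^2=\sum_{i\in G}\E h_i^2\;\E g_i(Y_i)^2\le\kappa\sum_{i\in G}\E g_i(Y_i)^2 .
\]
The cross terms vanish because the $g_i(Y_i)$, $i\in G$, are centered and independent of each other and of $C'$. The same bound holds for $G'$, so
\begin{equation}\label{eq:resid}
\E\rho^2\le2\kappa J .
\end{equation}

\para{Upper bounds.}
We have $D=\E\phi(h)\le\E h^2$. With~\eqref{eq:pyth} and~\eqref{eq:resid}, this gives the upper bound in~\eqref{eq:all-n}. By independence and Lemma~\ref{lem:J},
\[
|\E T^3|\le3\tau J,\qquad\E T^4\le3J^2+9\tau^2J\le(6\tau+9\tau^2)J .
\]
Suppose that $n\ge48\lambda\log\lambda$. Then $\kappa\le17\tau$, and $\tau\le1/48$ because $\lambda-1\le\lambda\log\lambda$. Taking expectations in~\eqref{eq:phi2},
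\[
D\le\frac J2+4\,\E\rho^2+\frac{\tau J}2+\frac54(6\tau+9\tau^2)J\le\frac J2+\Bigl(136+\frac12+8\Bigr)\tau J .
\]
This implies~\eqref{eq:large-n}.

\para{Lower bound.}
The summands of $T$ are bounded by $3\tau$. Bernstein's bound~\cite{BLM} therefore gives $\log\E e^{\theta T}\le\theta^2J/(2(1-\theta\tau))$ for $0\le\theta<1/\tau$. Under the changed law, $T$ has mean $\E[(1+h)T]=J$. The variational formula for the KL divergence gives
\[
D\ge\theta J-\log\E e^{\theta T}\ge\theta J-\frac{\theta^2J}{2(1-\theta\tau)} .
\]
Take $\theta=1/(1+\tau)$.
\end{proof}

As a by-product, Theorem~\ref{thm:one} gives the leading term in the heterogeneous shuffle-only setting, where~\cite{SCW} has an upper bound.

\begin{corollary}\label{cor:only}
Let $|\mathbb Y|\ge2$ and $P_i(y)\ge\beta>0$ for all $i$ and $y$. If $n\ge48\beta^{-1}\log\beta^{-1}$, then, with an absolute implied constant,
\[
I(Y_1;\bZ)=\tfrac12\,\mathrm{Tr}(\Sigma^+\Sigma_1)\Bigl(1+O\Bigl(\frac1{\beta n}\Bigr)\Bigr).
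\]
\end{corollary}

\begin{proof}
Take $b\equiv\beta$ and $\lambda=1/\beta$. For a point mass $e_y$ we have $|e_y-P_1|\le1-\beta=(\lambda-1)b$. Apply Theorem~\ref{thm:one} with $\nu=e_y$ and average over $y\sim P_1$. The average of $D$ is $I(Y_1;\bZ)$, and the average of $J$ is $\mathrm{Tr}(\Sigma^+\Sigma_1)$.
\end{proof}

\section{Analysis of the Shuffle-DP Setting}\label{sec:dp}

We now let $Y_i=\R(X_i)$ for an $\eps$-LDP randomizer $\R$. The inputs may be dependent.

\subsection{Analysis of $I(K;\bZ\mid\bX)$}

Let $A_1,\dots,A_n$ be independent, with $\Pr[A_i=\lambda]=\frac1{\lambda+1}$ and $\Pr[A_i=\lambda^{-1}]=\frac\lambda{\lambda+1}$. Each has mean one.

\begin{theorem}\label{thm:position}
For all $n\ge2$ and $\eps>0$,
\[
\mathsf M_n(\eps)=\log n-\E\log\Bigl(1+A_1\sum_{i=2}^nA_i\Bigr).
\]
The supremum is attained by binary randomized response on the inputs $(1,0,\dots,0)$. Moreover,
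\[
\eps\tanh\frac{\eps}2-\frac{(\lambda-1)^2}{\lambda n}\le\mathsf M_n(\eps)\le\eps\tanh\frac{\eps}2 .
\]
\end{theorem}

\begin{proof}
\para{Upper bound.}
Condition on $\bX=\boldsymbol x$ and put $P_i=\R_{x_i}$. By Lemma~\ref{lem:posterior} and Jensen's inequality,
\begin{equation}\label{eq:HK}
H(K\mid\bZ)=\E\log\E[\Lambda\mid K,\bZ]\ge\E\log\Lambda .
\end{equation}
Write $\Lambda=1+US$, where
\[
W_i=\frac{P_1(Y_i)}{P_i(Y_i)},\qquad S=\sum_{i=2}^nW_i,\qquad U=\sum_{i=2}^n\frac{W_i}S\cdot\frac{P_i(Y_1)}{P_1(Y_1)} .
\]
Given $Y_2,\dots,Y_n$, the variable $U$ lies in $[\lambda^{-1},\lambda]$ and has mean one. Take the $A_i$ independent of the messages. Fact~\ref{fact:chord} gives $\E\log\Lambda\ge\E\log(1+A_1S)$.

The $W_i$ are independent, lie in the same interval and have mean one. Applying Fact~\ref{fact:chord} to each in turn replaces $W_i$ by $A_i$ without increasing the expectation. Since $H(K)=\log n$, the upper bound follows.

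\para{Equality.}
Let $P_1=P=\mathrm{Bern}(\frac\lambda{\lambda+1})$, and let $P_i=Q=\mathrm{Bern}(\frac1{\lambda+1})$ for $i\ge2$. Then
\[
\Lambda=\frac{Q(Z_K)}{P(Z_K)}\sum_j\frac{P(Z_j)}{Q(Z_j)}
\]
is a function of $(K,\bZ)$, so~\eqref{eq:HK} is an equality. Also $(U,W_2,\dots,W_n)$ has the law of $(A_1,\dots,A_n)$.

\para{The limit.}
In this instance,
\[
I(K;\bZ)=\KL(P\Vert Q)-\KL(\mathsf{Law}(\bZ)\Vert Q^{\otimes n}).
\]
The first term is $\eps\tanh(\eps/2)$. The density of $\bZ$ with respect to $Q^{\otimes n}$ is $\frac1n\sum_jP(z_j)/Q(z_j)$. Hence the second term lies between $0$ and $\chi^2(P\Vert Q)/n=(\lambda-1)^2/(\lambda n)$.
\end{proof}

Since $K$ is independent of $\bX$, we have $I(K;\bZ)\le I(K;\bZ\mid\bX)$. The extremal inputs are deterministic, so $\mathsf M_n(\eps)$ is also the maximum of $I(K;\bZ)$.

\subsection{Analysis of $I(X_1;\bZ\mid\bX_{-1})$}

The coefficient $c=c(\eps)$ in~\eqref{eq:main} is the value of a single-letter problem. For a prior $\pi$ on $\mathbb X$ and $Q\in\mathcal B$, put
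\[
V(Q)=\sum_y\frac{\mathrm{Var}_{x\sim\pi}(\R_x(y))}{Q(y)} .
\]
This is the coefficient found in~\cite[Lemma 1]{SCW} for the case in which the other messages are i.i.d.\ from $Q$.

\begin{lemma}\label{lem:single}
For every $\eps$-LDP randomizer, every prior and every $Q\in\mathcal B$, we have $V(Q)\le c$. Conversely, $V(\R_*)$ is arbitrarily close to $c$ for a suitable $\eps$-LDP randomizer, prior and input $*$.
\end{lemma}

\begin{proof}
Put $s=\sqrt{\lambda+1}$, $d=1-1/\lambda$ and $\eta=\lambda-1-2\sqrt c$.

\para{Reduction to a pointwise inequality.}
Fix $y$ and let $a=b(y)/Q(y)\in[1/\lambda,1]$. For $x\sim\pi$, the ratio $\R_x(y)/Q(y)$ lies in $[a,\lambda a]$. Write its mean as $w(y)=a(1+(\lambda-1)p)$ with $p\in[0,1]$. By Fact~\ref{fact:chord}, its variance is at most $a^2(\lambda-1)^2p(1-p)$. We claim that
\begin{equation}\label{eq:dual}
F(a,p):=a^2(\lambda-1)^2p(1-p)-\eta\bigl(a(1+(\lambda-1)p)-1\bigr)\le c .
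\end{equation}
Granting this, $V(Q)\le\sum_yQ(y)\bigl(c+\eta(w(y)-1)\bigr)=c$, because $\sum_yQ(y)w(y)=1$.

\para{Proof of~\eqref{eq:dual}.}
The function $F$ is convex in $a$, so it suffices to check $a=1$ and $a=1/\lambda$. With $v=(\lambda-1)p$,
\[
F(1,p)=v(\lambda-1-\eta-v)=v(2\sqrt c-v)\le c .
\]
With $v=d(1-p)\in[0,d]$,
\[
F(1/\lambda,p)=v(d+\eta-v).
\]
If $\lambda\le3$, then $d+\eta=\lambda-\lambda^{-1}-2\sqrt c=2\sqrt c$, and this is again at most $c$. If $\lambda\ge3$, then $s\ge2$, $\sqrt c=d(s-1)$ and $\eta=d(s-1)^2\ge d$. In that case $v(d+\eta-v)$ increases on $[0,d]$, so it is at most $d\eta=c$.

\para{The extremal randomizers.}
We use a staircase mechanism~\cite{KOV} made of two cyclic blocks; a one-block cyclic channel appears in~\cite{ShvetsGrowing}. Let $p,p'\in(0,1]$ be multiples of $1/k$, and put $\alpha=p'/(p'+\lambda p)$. The inputs are $\mathbb Z_k\cup\{*\}$ and the messages are $\{0,1\}\times\mathbb Z_k$. Let $\R_*(0,j)=\alpha/k$ and $\R_*(1,j)=(1-\alpha)/k$. For $x\in\mathbb Z_k$, define
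\[
\frac{\R_x(0,j)}{\R_*(0,j)}=\begin{cases}\lambda,&j-x\in\{0,\dots,pk-1\},\\1,&\text{otherwise},\end{cases}
\qquad
\frac{\R_x(1,j)}{\R_*(1,j)}=\begin{cases}\lambda^{-1},&j-x\in\{0,\dots,p'k-1\},\\1,&\text{otherwise}.\end{cases}
\]
Each $\R_x$ has total mass one because $\alpha p(\lambda-1)=(1-\alpha)p'd$. At each message the probabilities differ by a factor of at most $\lambda$, so $\R$ is $\eps$-LDP. For $\pi$ uniform on $\mathbb Z_k$,
\[
V(\R_*)=\alpha(\lambda-1)^2p(1-p)+(1-\alpha)d^2p'(1-p')
=\frac{(\lambda-1)^2pp'}{p'+\lambda p}\Bigl(1-p+\frac{1-p'}\lambda\Bigr).
\]
The last expression equals $c$ at
\[
(p,p')=\Bigl(\frac{\lambda+1}{4\lambda},\frac{\lambda+1}4\Bigr)\quad\text{if }\lambda\le3,
\qquad
(p,p')=\Bigl(\frac1{s+1},1\Bigr)\quad\text{if }\lambda\ge3 .
\]
Approximate these values by rationals in $(0,1]$.
\end{proof}

The formula for $c$ changes at $\lambda=3$ because the optimal fraction $p'$ reaches one there.

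For small $n$ we also need the following consequence of the blanket reduction, proved in Appendix~\ref{app:input}. For $t>0$ and $N\sim\mathrm{Poi}(t)$, define
\[
\Psi(t)=\E\,\phi\Bigl(\frac Nt-1\Bigr)=\E\log\frac{N+1}t .
\]

\begin{lemma}\label{lem:poisson}
If $\lambda\ge2$, then $\mathsf L_n(\eps)\le\min\{\frac\tau2(1+3\tau),\ \Psi(n/\lambda)\}$.
\end{lemma}

\begin{theorem}\label{thm:input}
For all $n\ge2$ and $\eps>0$,
\[
\frac{c(\eps)}{2n(1+\tau)^2}\le\mathsf L_n(\eps)\le\frac{c(\eps)}{2n}\,(1+300\tau).
\]
\end{theorem}

\begin{proof}
Condition on $\bX_{-1}=\boldsymbol x_{-1}$, and let $\pi$ be the conditional law of $X_1$. Put $P_1=\sum_x\pi(x)\R_x$ and $P_i=\R_{x_i}$ for $i\ge2$. These distributions lie in $\mathcal B$, and each $\delta_x=\R_x-P_1$ is admissible. The conditional leakage is
\[
I=\sum_x\pi(x)\,\KL\bigl(\Sh(\R_x,P_2,\dots,P_n)\,\Vert\,\Sh(P_1,\dots,P_n)\bigr).
\]
The bounds of Theorem~\ref{thm:one} therefore hold with $I$ in place of $D$ and $\bar J=\sum_x\pi(x)J(\delta_x)$ in place of $J$. By Lemmas~\ref{lem:J} and~\ref{lem:single},
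\begin{equation}\label{eq:Jbar}
\bar J\le\frac1{n^2}\sum_{i=1}^nV(P_i)\le\frac cn .
\end{equation}

\para{Upper bound for $n\ge48\lambda\log\lambda$.}
Combine~\eqref{eq:large-n} with~\eqref{eq:Jbar}, and average over $\boldsymbol x_{-1}$.

\para{Upper bound for $n<48\lambda\log\lambda$.}
Since $\log\lambda\le(\lambda-1)/\sqrt\lambda$, we have $1\le48\sqrt\lambda\,\tau$ in this range.

If $\lambda\le4$, then $1\le96\tau$ and $\kappa\le44\tau$. By~\eqref{eq:all-n} and~\eqref{eq:Jbar},
\[
I\le\frac c{2n}(2+176\tau)\le\frac c{2n}(1+272\tau).
\]
If $\lambda>4$, write $\lambda-1=c(1+\zeta)$. Then
\[
\zeta=\frac{3+2\sqrt{\lambda+1}}{\lambda-1}\le\frac{15}4\cdot\frac{\sqrt\lambda}{\lambda-1}\le\frac52,
\qquad
\zeta\le48\sqrt\lambda\,\tau\zeta\le\frac{180\lambda}{\lambda-1}\,\tau\le240\tau .
\]
Lemma~\ref{lem:poisson} gives $\mathsf L_n(\eps)\le\frac c{2n}(1+\zeta)(1+3\tau)\le\frac c{2n}(1+251\tau)$.

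\para{Lower bound.}
Let users $2,\dots,n$ all hold the same input $*$, and put $Q=\R_*$. For $g=\delta_x/Q$ and $v_x=\sum_y\delta_x(y)^2/Q(y)$, the inequality $P_1\le\lambda Q$ gives
\[
\langle\delta_x,g\rangle=v_x,\qquad g^\top\Sigma g\le(n-1+\lambda)v_x=n(1+\tau)v_x .
\]
By Cauchy--Schwarz, $\langle\delta_x,g\rangle^2\le J(\delta_x)\,g^\top\Sigma g$. Hence $J(\delta_x)\ge v_x/(n(1+\tau))$. The average of $v_x$ is $V(\R_*)$, so~\eqref{eq:all-n} yields
\[
I\ge\frac{V(\R_*)}{2n(1+\tau)^2}.
\]
The second part of Lemma~\ref{lem:single} completes the proof.
\end{proof}

If $X_1$ is independent of $\bX_{-1}$, then $I(X_1;\bZ)\le I(X_1;\bZ\mid\bX_{-1})$. The lower bound uses a deterministic $\bX_{-1}$. Both inequalities of Theorem~\ref{thm:input} thus also hold for the supremum of $I(X_1;\bZ)$ over independent inputs.

\begin{example}\label{ex:rr}
In $k$-ary randomized response, the input is reported with probability $\lambda/(\lambda+k-1)$, and each other symbol with probability $1/(\lambda+k-1)$. Let the other users hold one symbol $*$, and let $X_1$ be uniform on the remaining $k-1$ symbols. Then
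\[
V(\R_*)=\frac{(\lambda-1)^2(k-2)}{(k-1)(\lambda+k-1)} .
\]
This equals $c$ when $k\ge4$ and $\lambda=(k-1)(k-3)$. For instance, $4$-ary randomized response is extremal at $\eps=\log3$. For binary randomized response, the largest value of $V$ over all priors and all $Q\in\mathcal B$ is $(\lambda-1)^2/(4\lambda)$. This is smaller than $c$ for every $\eps>0$.
\end{example}

\subsection{Analysis of $I(X_1;\bZ\mid\bX_{-1})$ for Growing Budgets}

Theorem~\ref{thm:input} determines $\mathsf L_n$ asymptotically when $e^{\eps}=o(n)$. The next theorem removes this restriction.

\begin{theorem}\label{thm:uniform}
\[
\lim_{n\to\infty}\ \sup_{\eps>0}\ \Bigl|\frac{\mathsf L_n(\eps)}{\Psi(n/c(\eps))}-1\Bigr|=0 .
\]
In particular, as $n\to\infty$, we have $\mathsf L_n(\eps)\to\Psi(t)$ if $ne^{-\eps}\to t\in(0,\infty)$, and $\mathsf L_n(\eps)\sim\eps-\log n$ if $ne^{-\eps}\to0$.
\end{theorem}

\begin{proof}
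\para{Properties of $\Psi$.}
The function $\Psi$ is positive and continuous. The second, third and fourth moments of $N/t-1$ are $t^{-1}$, $t^{-2}$ and $3t^{-2}+t^{-3}$. By~\eqref{eq:phi1}, $\Psi(t)\sim1/(2t)$ as $t\to\infty$. Since $0\le\E\log(N+1)\le t$, we also have $\Psi(t)=\log(1/t)+O(t)$ as $t\to0$.

It suffices to show that the ratio in the theorem tends to one along every sequence of pairs $(n,\eps)$ with $n\to\infty$ and $t_n:=n/\lambda\to t\in[0,\infty]$.

\para{The case $t=\infty$.}
Here $\tau\to0$, and $n/c\to\infty$ because $c\le\lambda-1$. Theorem~\ref{thm:input} gives $\mathsf L_n\sim c/(2n)\sim\Psi(n/c)$.

\para{The case $t<\infty$.}
Now $\lambda\to\infty$ and $c/\lambda\to1$. Hence $\Psi(n/c)\sim\Psi(t_n)$, and these values stay bounded away from zero. Lemma~\ref{lem:poisson} gives the upper bound.

For the lower bound, let $r=\lceil\lambda/\sqrt n\rceil$, so that $r/\lambda\to0$. Use randomized response on $\{0,\dots,r\}$, with $X_1$ uniform on $\{1,\dots,r\}$ and all other inputs equal to $0$. Put $Q=\R_0$ and $P_1=\frac1r\sum_{x\ge1}\R_x$. By symmetry,
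\begin{equation}\label{eq:golden}
I(X_1;\bZ)=\KL\bigl(\mathsf{Law}(\bZ\mid X_1=1)\Vert Q^{\otimes n}\bigr)-\KL\bigl(\mathsf{Law}(\bZ)\Vert Q^{\otimes n}\bigr).
\end{equation}
Since $P_1/Q\le1+\lambda/r$, the second term is at most $\chi^2(P_1\Vert Q)/n\le\lambda/(rn)\le n^{-1/2}$.

To bound the first term from below, keep only the number $N_1$ of messages equal to $1$. Under $Q^{\otimes n}$ it has law $\mathrm{Bin}(n,q)$, where $q=1/(\lambda+r)$ and $nq\sim t_n$. Its likelihood ratio at $N_1=j$ is
\[
\ell(j)=\frac j{t_n}+\frac r{\lambda+r-1}\Bigl(1-\frac jn\Bigr).
\]
By data processing, the first term of~\eqref{eq:golden} is at least
\[
\sum_{j=0}^n\Pr[\mathrm{Bin}(n,q)=j]\;\phi(\ell(j)-1),
\]
and every summand is nonnegative. If $t>0$, then for each $j$ the binomial probability tends to the $\mathrm{Poi}(t)$ probability, and $\ell(j)\to j/t$. By Fatou's lemma the sum has lower limit at least $\Psi(t)$. If $t=0$, then $j=1$ has probability $(1+o(1))t_n$ and $\ell(1)\sim1/t_n$. That summand alone is $(1+o(1))\log(1/t_n)\sim\Psi(t_n)$.
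\end{proof}

\section{Discussion}\label{sec:discussion}

The argument of~\cite{SCW} loses in two places. It first passes to the blanket model, whose coefficient is $\sum_y\mathrm{Var}_{x\sim\pi}(\R_x(y))/b(y)$. It then bounds this coefficient by $\lambda-1$.

The second loss is easy to remove. Write $\sum_x\pi(x)\R_x(y)=b(y)(1+(\lambda-1)p_y)$. By Fact~\ref{fact:chord}, the blanket coefficient is at most
\[
\sum_yb(y)(\lambda-1)^2p_y(1-p_y)\le(\sqrt\lambda-1)^2\sum_yb(y)\bigl(1+(\lambda-1)p_y\bigr)=(\sqrt\lambda-1)^2 .
\]
The inequality amounts to $((\sqrt\lambda+1)p_y-1)^2\ge0$. This value is approached by a uniform prior and a cyclic randomizer that raises a fraction close to $1/(\sqrt\lambda+1)$ of the messages by the factor $\lambda$.

Thus $(\sqrt\lambda-1)^2$ is the best coefficient that the blanket reduction can give. It exceeds $c(\eps)$ for every $\eps>0$, although the ratio tends to one as $\eps\to0$ or $\eps\to\infty$. Theorem~\ref{thm:one} closes the gap because it uses the blanket only in the residual. Table~\ref{tab:values} compares the coefficients.

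\begin{table}[t]
\centering
\caption{Coefficients of $1/(2n)$ in the input leakage.}
\label{tab:values}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcccc}
\toprule
&$\eps=0.1$&$\eps=0.5$&$\eps=1$&$\eps=2$\\
\midrule
Bound of~\cite{SCW}, $\lambda-1$&0.105&0.649&1.718&6.389\\
Best blanket bound, $(\sqrt\lambda-1)^2$&0.00263&0.0807&0.421&2.952\\
Worst case, $c(\eps)$&0.00251&0.0679&0.345&2.689\\
Binary randomized response&0.00250&0.0638&0.272&1.381\\
\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{thm:input} holds for all $n$, but the instance-wise bound~\eqref{eq:large-n} does need a condition of order $\lambda\log\lambda$. To see this, take binary messages, $\lambda\ge2$ and $b\equiv q=1/(\lambda+1)$. Let $P_1(0)=q$, $\nu(0)=2q$ and $P_i(0)=1-q$ for $i\ge2$. Then $J=1/(n\lambda)$, while the all-zero histogram alone gives $D\ge q(1-q)^{n-1}\phi(1)$. For $n=\lfloor\lambda\log\lambda\rfloor$ and $\lambda\to\infty$, we get $D/J\ge\phi(1)\,n/(\lambda+1)\to\infty$, although $\tau\to0$.

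\section{Conclusion}\label{sec:conclusion}

We determined how much a shuffled list of $\eps$-LDP messages can reveal about one user. For the position of the message, the answer is exact for every $n$. For the input, it is $c(\eps)/(2n)$ up to an explicit relative error of order $(e^{\eps}-1)/n$, and it is asymptotic to $\Psi(n/c(\eps))$ uniformly over all budgets. Two questions remain.
\begin{itemize}
\item \textbf{The exact input leakage.} We do not know $\mathsf L_n(\eps)$ for finite $n$, nor its second-order term. The constant $300$ has not been optimized.
\item \textbf{Weaker local guarantees.} The identities in Lemma~\ref{lem:posterior} and~\eqref{eq:rho} need only a common support. It would be interesting to find the corresponding worst cases under local R\'enyi or KL constraints.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{Prochlo} A. Bittau et al., ``Prochlo: Strong privacy for analytics in the crowd,'' in \emph{Proc. SOSP}, 2017.
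\bibitem{Cheu19} A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev, ``Distributed differential privacy via shuffling,'' in \emph{Proc. EUROCRYPT}, 2019.
\bibitem{Erlingsson19} \'U. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta, ``Amplification by shuffling: From local to central differential privacy via anonymity,'' in \emph{Proc. SODA}, 2019.
\bibitem{SCW} P. Su, H. Cheng, and P. Wang, ``Mutual information bounds in the shuffle model,'' arXiv:2511.15051, 2025.
\bibitem{SCWreid} P. Su, H. Cheng, and P. Wang, ``Bayesian advantage of re-identification attack in the shuffle model,'' arXiv:2511.03213, 2025.
\bibitem{CuffYu} P. Cuff and L. Yu, ``Differential privacy as a mutual information constraint,'' in \emph{Proc. ACM CCS}, 2016.
\bibitem{Girgis} A. M. Girgis, D. Data, S. Diggavi, A. T. Suresh, and P. Kairouz, ``On the R\'enyi differential privacy of the shuffle model,'' in \emph{Proc. ACM CCS}, 2021.
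\bibitem{FMT} V. Feldman, A. McMillan, and K. Talwar, ``Stronger privacy amplification by shuffling for R\'enyi and approximate differential privacy,'' in \emph{Proc. SODA}, 2023.
\bibitem{TL} S. Takagi and S. P. Liew, ``Analysis of shuffling beyond pure local differential privacy,'' arXiv:2601.19154, 2026.
\bibitem{HNW} Y. Han and J. Niles-Weed, ``Approximate independence of permutation mixtures,'' arXiv:2408.09341, 2024.
\bibitem{ShvetsFixed} A. Shvets, ``Fixed-composition shuffle asymptotics in the full-support Gaussian regime,'' arXiv:2602.09029, 2026.
\bibitem{ShvetsGrowing} A. Shvets, ``Growing alphabets in canonical shuffle experiments: Likelihood-ratio laws, estimation bounds, and low-budget equivariant design,'' arXiv:2603.18080, 2026.
\bibitem{ShvetsPoisson} A. Shvets, ``Minimax binary counting under shuffle privacy: Poisson limits and randomized-response optimality,'' arXiv:2603.10073, 2026.
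\bibitem{BD} R. Bhatia and C. Davis, ``A better bound on the variance,'' \emph{Amer. Math. Monthly}, vol. 107, 2000.
\bibitem{Balle} B. Balle, J. Bell, A. Gasc\'on, and K. Nissim, ``The privacy blanket of the shuffle model,'' in \emph{Proc. CRYPTO}, 2019.
\bibitem{SCWdecomp} P. Su, H. Cheng, and P. Wang, ``Decomposition-based optimal bounds for privacy amplification via shuffling,'' arXiv preprint, 2025.
\bibitem{Stam} A. J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Inform. Control}, vol. 2, 1959.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{KOV} P. Kairouz, S. Oh, and P. Viswanath, ``Extremal mechanisms for local differential privacy,'' \emph{J. Mach. Learn. Res.}, vol. 17, 2016.
\end{thebibliography}

\appendices

\section{Details in the Proof of Theorem~\ref{thm:one}}\label{app:one}

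\begin{proof}[Proof of Lemma~\ref{lem:rough}]
Let $\xi_1,\dots,\xi_m$ be i.i.d.\ from $\bar Q$. Put
\[
S=\sum_jw_\mu(\xi_j),\qquad\Delta=\sum_j(w_\nu-w_\mu)(\xi_j).
\]
Since $|\nu-\mu|\le(\lambda-1)b\le(\lambda-1)\mu$, we have $|\Delta|\le(\lambda-1)S$. By Fact~\ref{fact:blanket} and data processing, the divergence in the lemma is at most
\[
\chi^2(\mathsf B_\nu\Vert\mathsf B_\mu)=\frac1m\,\E\frac{\Delta^2}S,
\]
where $0/0=0$. The summands of $\Delta$ are centered, so
\[
\E\Delta^2=m\sum_y\frac{(\nu(y)-\mu(y))^2}{b(y)}\le2m(\lambda-1).
\]
The summands of $S$ lie in $[0,\lambda]$ and have mean one. The multiplicative Chernoff bound gives $\Pr[S<m/2]\le e^{-m/(8\lambda)}$. On that event $\Delta^2/S\le(\lambda-1)^2m/2$, and off it $\Delta^2/S\le2\Delta^2/m$. Therefore
\[
\frac1m\,\E\frac{\Delta^2}S\le\frac{4(\lambda-1)}m+\frac{(\lambda-1)^2}2e^{-m/(8\lambda)}\le\kappa .
\]

For the numerical bounds we use $e^{-u}\le1/(eu)$. If $n\ge48\lambda\log\lambda$, then
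\[
e^{-n/(16\lambda)}=e^{-n/(24\lambda)}\,e^{-n/(48\lambda)}\le\lambda^{-2}\cdot\frac{48\lambda}{en},
\]
so $\kappa\le(8+24/e)\tau\le17\tau$. If $\lambda\le4$, then $e^{-n/(16\lambda)}\le16\lambda/(en)$ gives
\[
\kappa\le\bigl(8+8\lambda(\lambda-1)/e\bigr)\tau\le(8+96/e)\tau\le44\tau.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
The function $\phi$ is convex with $\phi(0)=\phi'(0)=0$, so $\phi\ge0$. The inequality $\log(1+h)\le h$ gives $\phi(h)\le h^2$. The lower bound in~\eqref{eq:phi1} follows from Taylor's theorem, since $\phi^{(4)}>0$.

Put $\psi(h)=\phi(h)-h^2/2$ and $p(h)=-h^3/6+h^4/3$. Since $\psi'(h)=\log(1+h)-h\le0$, the function $\psi$ is nonincreasing, with $\psi(-1)=1/2$ and $\psi(0)=0$. For $|h|\le1$,
\[
\psi(h)=\sum_{j\ge3}\frac{(-h)^j}{j(j-1)}\le-\frac{h^3}6+h^4\sum_{j\ge4}\frac1{j(j-1)}=p(h).
\]
For $h>1$ we have $\psi(h)\le0\le p(h)$. This proves~\eqref{eq:phi1}.

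If $|T|>1$, then~\eqref{eq:phi2} holds because $\psi(h)\le\frac12\le\frac54T^4-\frac16T^3$. Suppose that $|T|\le1$, and put $\bar h=\min\{h,1\}$. Then $|\bar h-T|\le|h-T|$ and $|p'(T)|\le\frac{11}6T^2$. Also $p''\le5$ on $[-1,1]$. Hence
\begin{align*}
\psi(h)\le\psi(\bar h)\le p(\bar h)&\le p(T)+\frac{11}6T^2|h-T|+\frac52(h-T)^2\\
&\le-\frac{T^3}6+\Bigl(\frac13+\frac{11}{12}\Bigr)T^4+\Bigl(\frac{11}{12}+\frac52\Bigr)(h-T)^2,
\end{align*}
which implies~\eqref{eq:phi2}.
\end{proof}

\section{Details in the Proofs of Theorems~\ref{thm:input} and~\ref{thm:uniform}}\label{app:input}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
Condition on $\bX_{-1}$ and apply Fact~\ref{fact:blanket} with $m=n$. Mutual information is at most the average KL divergence to any fixed reference law. The leakage is therefore at most
\[
\max_x\KL(\mathsf B_{\R_x}\Vert\bar Q^{\otimes n})=\max_x\E\phi(H_x),\qquad H_x=\frac1n\sum_{j=1}^n\bigl(w_{\R_x}(\xi_j)-1\bigr),
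\]
where the $\xi_j$ are i.i.d.\ from $\bar Q$. The variables $w_{\R_x}(\xi_j)$ lie in $[0,\lambda]$ and have mean one, so their variance is at most $\lambda-1$.

\para{The polynomial bound.}
Since $\lambda\ge2$, each summand of $H_x$, including the factor $1/n$, is bounded by $\tau$ in absolute value. Thus
\[
\E H_x^2\le\tau,\qquad|\E H_x^3|\le\tau^2,\qquad\E H_x^4\le3\tau^2+\tau^3 .
\]
If $\tau\le1$, then~\eqref{eq:phi1} gives $\E\phi(H_x)\le\frac\tau2+\frac16\tau^2+\frac43\tau^2=\frac\tau2(1+3\tau)$. If $\tau>1$, then $\E\phi(H_x)\le\E H_x^2\le\tau\le\frac\tau2(1+3\tau)$.

\para{The Poisson bound.}
By Fact~\ref{fact:chord}, replacing each $w_{\R_x}(\xi_j)$ by an independent copy of $\lambda\,\mathrm{Bern}(1/\lambda)$ does not decrease $\E\phi(H_x)$. At every nonnegative integer, a convex function lies on or above the line through its values at $0$ and $1$. So replacing each $\mathrm{Bern}(1/\lambda)$ by $\mathrm{Poi}(1/\lambda)$, which has the same mean, does not decrease the expectation either. After these replacements $H_x$ has the law of $\frac\lambda nN-1$ with $N\sim\mathrm{Poi}(n/\lambda)$, and the expectation is $\Psi(n/\lambda)$.
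\end{proof}

\end{document}
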